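# Wide Deep Neural Networks Have Entropic Traps, and a Logarithmic Penalty Removes Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under row-wise $\ell_1$-constraints, every parameter of a sufficiently wide deep network is joined to a global minimum by a nonincreasing path. We ask whether noisy gradient descent finds these paths. We show that with two or more hidden layers, it can stay at a suboptimal loss for a time exponential in the width, whatever the noise level. For ReLU networks, such traps exist on essentially every binary-classification data set. We then add a logarithmic sparsity penalty and find a sharp threshold. If the penalty's weight is below the temperature, the traps persist. If it is above the temperature, then for any fixed depth and sample size, the dynamics reaches an $\varepsilon$-global minimum in time polynomial in the number of parameters and in $1/\varepsilon$.

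## 1 Introduction

The success of deep learning is often explained by the shape of its objective functions: in wide networks, suboptimal regions have exits, and noise should carry an algorithm through them. The first half of this explanation is well established. For example, Freeman and Bruna (2017) show that barriers in shallow ReLU networks vanish as the width grows; Venturi et al. (2019) and Lacotte and Pilanci (2020) rule out spurious valleys in wide shallow networks; and Nguyen (2019) proves connectedness of sublevel sets for wide, unconstrained deep networks.

Lederer (2020) treats deep networks under row-wise $\ell_1$-constraints. With $n$ samples, $l$ hidden layers, one output, and width at least $2(n+1)^l$, he proves that there are no *confined points*: a nonincreasing path leads from every parameter to a global minimum. He concludes that width makes optimization easier.

This leaves the second half of the explanation. Does a noisy algorithm find the exits, and does width help it?

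The positive answers concern other regimes. For one hidden layer, Chizat (2022) proves convergence of mean-field Langevin dynamics, and Chewi et al. (2024) obtain rates that are uniform in the width but exponentially small in the inverse temperature. For deep networks, Tsipory et al. (2026) prove convergence through a lower bound on the neural tangent kernel, and Tiwary et al. (2026) establish a local log-Sobolev inequality for wide Bayesian networks.

There are also warnings. Di Carlo et al. (2025) observe experimentally that entropy can confine training despite low-loss paths; Furman et al. (2026) show that benign landscapes can coexist with worst-case hardness; and Ben Arous et al. (2020) and Bandeira et al. (2023) establish free-energy barriers in tensor PCA and in Bayesian nonlinear regression.

In this paper, we answer the question for Langevin dynamics in Lederer's framework. We first prove that *width makes escape exponentially slow*. The optima of narrow networks reappear in wide networks as traps with lifetime $e^{cw}$, where $w$ is the width. These traps are caused by volume alone, since none of their points is confined. We then prove that *a logarithmic penalty removes all traps, at every depth*, as soon as its weight exceeds the temperature. Above this threshold, the absence of confined points turns into a Poincaré inequality that is polynomial in both the width and the inverse temperature. To our knowledge, neither result was known for constrained deep networks.

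**Guide to the paper.** Section 2 states the results, and Section 5 discusses their scope. Section 3 introduces the two concepts behind them, and Section 4 collects tools. All proofs are in the Appendix.

## 2 Deep-Learning Framework and Main Results

We first describe the networks and the dynamics. We then state the lower bounds and the upper bounds.

### 2.1 Feedforward Neural Networks and Noisy Gradient Descent

We fix data $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\mathbb R$ and consider networks
$$g_\Theta(x)=\Theta^l\sigma\bigl(\Theta^{l-1}\cdots\sigma(\Theta^0x)\bigr)$$
with one output, $l$ hidden layers of width $w$, and $N$ weights in total. The activation $\sigma$ acts elementwise, is Lipschitz, and satisfies $\sigma(0)=0$. We write $\|\Theta\|_{\rm row}$ for the largest $\ell_1$-norm of a row of $\Theta^0,\dots,\Theta^l$, and we optimize over
$$\mathcal M=\{\Theta:\|\Theta\|_{\rm row}\le1\}.$$
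This is Lederer's connection-sparsity constraint. A general radius $r$ is absorbed by replacing $\sigma$ with $r\sigma$ and $x_i$ with $rx_i$.

We denote the output weights by $a=\Theta^l$, the preactivations of neuron $v$ in layer $j$ on the data by $z_v^j\in\mathbb R^n$, and the outputs by $f_\Theta=\sum_va_v\sigma(z_v^l)\in\mathbb R^n$. Given a real-valued loss $\ell$ that is convex in its first argument, we set
$$\mathcal R(f)=\frac1n\sum_{i=1}^n\ell(f_i,y_i),\qquad L(\Theta)=\mathcal R(f_\Theta),\qquad L_*=\min_{\mathcal M}L.$$

For $\alpha,\beta\ge0$ and $\delta>0$, we define
$$U=\beta L+\alpha\operatorname{pen},\qquad \operatorname{pen}(\Theta)=\sum_{e=1}^N\log\bigl(1+|\Theta_e|/\delta\bigr),$$
and we study the Langevin dynamics
$$d\Theta_t=-\nabla U(\Theta_t)\,dt+\sqrt2\,dW_t,$$
reflected at the boundary of $\mathcal M$. Up to the time change $t\mapsto\beta t$, this is noisy gradient descent on $L+(\alpha/\beta)\operatorname{pen}$ at temperature $1/\beta$. Hence, $\alpha$ is the ratio of the penalty's weight to the temperature, and $\alpha=0$ is Lederer's objective.

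The stationary law is the Gibbs measure $\mu\propto e^{-U}$ on $\mathcal M$. Its version for $\beta=0$ is denoted by $\pi$. For $\alpha=0$, the law $\pi$ is uniform on $\mathcal M$.

Formally, the dynamics is the $\mu$-symmetric diffusion with Dirichlet form $\mathcal E(F)=\int\|\nabla F\|_2^2\,d\mu$ (Fukushima et al., 2011), so $U$ need not be differentiable. All initial laws have densities. The *relaxation time* $\tau$ is the smallest constant with $\operatorname{Var}_\mu F\le\tau\,\mathcal E(F)$ for all smooth $F$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the data, $\ell$, $\sigma$, $l$, and $\alpha$, but never on $w$, $\beta$, or $\delta$. The constant $C_\alpha$ depends only on $\alpha$.

### 2.2 Presence of Traps

Confined points describe whether an exit exists. The following notion describes how long it takes to find one.

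**Definition 1 (Traps).** *An initial law $\nu$ is* trapped above the level $u$ for time $T$ *if*
$$\mathbb P_\nu\bigl\{L(\Theta_t)<u\text{ for some }t\le T\bigr\}\le 1/T.$$

Our traps come from narrow networks. The possible preactivations of the layers form the compact, convex sets
$$\mathcal K_1=\{(\langle\theta,x_i\rangle)_{i\le n}:\|\theta\|_1\le1\},\qquad \mathcal K_{j+1}=\operatorname{conv}\bigl(\pm\sigma(\mathcal K_j)\bigr).$$
With $k$ neurons in the last hidden layer, the possible outputs and the best loss are
$$\mathcal F_k=\Bigl\{\sum_{v\le k}a_v\sigma(z_v):\|a\|_1\le1,\ z_v\in\mathcal K_l\Bigr\},\qquad L_k=\min_{\mathcal F_k}\mathcal R.$$
By Carathéodory's theorem, each element of $\mathcal F_k$ is realized with at most $k(n+1)^{l-1}$ neurons per layer, and $L_*=L_{n+1}$ once $w\ge(n+1)^l$.

We say that the constraint *binds for $k$ neurons* if every minimizer $f$ of $\mathcal R$ over $\mathcal F_k$ satisfies $\mathcal R(tf)<\mathcal R(f)$ for some $t>1$. In words, the best narrow networks would profit from larger output weights.

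**Theorem 1 (Traps at every noise level).** *Let $l\ge2$ and $\alpha\in[0,1)$, and assume that the constraint binds for $k$ neurons. For every $\varepsilon>0$, there are $c,w_0>0$ (depending also on $k$ and $\varepsilon$) such that for all $w\ge w_0$, $\beta\ge0$, and $\delta>0$, some initial law is trapped above $L_k-\varepsilon$ for time $e^{cw}$.*

Thus, there are initial laws from which a wide network cannot beat a network with $k$ last-layer neurons in subexponential time. No choice of the temperature avoids this. The order of the exponent is optimal for $\alpha=0$; see the end of Appendix A.1.

The assumption holds in the most common classification setting, and the traps can be far from optimal.

**Corollary 1 (ReLU classification).** *Let $l\ge2$, $\sigma(b)=r\max\{0,b\}$ with $r>0$, and $\ell(b,y)=\log(1+e^{-yb})$. Assume that the inputs are nonzero and pairwise nonparallel, that $y_i\in\{\pm1\}$, and that each label has frequency at least $\vartheta>0$. Then, the constraint binds for every $k\ge1$, and $L_1\ge\vartheta\log2$, while $L_{n+1}\to0$ as $r\to\infty$.*

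For balanced classes and large $r$, the loss can therefore stay above $0.34$ for time $e^{cw}$, although a nonincreasing path to an almost vanishing loss starts at every point.

Random initialization is trapped as well over a large range of temperatures, without any assumption on the data.

**Theorem 2 (Random initialization).** *Let $l\ge2$ and $\alpha\in[0,1)$. There are $c,C,w_0>0$ such that for all $w\ge w_0$, $\delta>0$,*
$$\rho\in[Cw^{-1/4},1],\qquad\text{and}\qquad 0\le\beta\le cw/\rho^{\,l-1},$$
*the law $\pi$ is trapped above $\mathcal R(0)-C\rho^{\,l-1}$ for time $e^{cw\rho^2}$.*

For $\beta=\gamma w$ with any constant $\gamma$, the network barely improves on the zero function for time $e^{cw}$, although the Gibbs measure is nearly optimal when $\gamma$ is large. For $\beta=w^K$ with $K<(l+3)/4$, the time is still at least $e^{\sqrt w}$.

### 2.3 Absence of Traps

The picture changes at $\alpha=1$. For $\alpha>1$ and $\beta\ge1$, we choose
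$$\delta=\beta^{-1}N^{-2-1/(\alpha-1)}.\tag{1}$$
We call an initial law *$B$-bounded* if its density relative to the uniform law on $\mathcal M$ is at most $B$.

**Theorem 3 (Absence of traps).** *Let $l\ge1$, $\alpha>1$, $\beta\ge1$, and $w\ge2n^l$, and choose $\delta$ as in (1). Then,*
$$\tau\le C(N\beta)^{C_\alpha ln^{l+1}}.$$
*Moreover, if $\varepsilon\in(0,1/2]$ and $\beta\ge C\varepsilon^{-1}\log(N/\varepsilon)$, every $B$-bounded law $\nu$ satisfies*
$$\mathbb P_\nu\{L(\Theta_t)>L_*+\varepsilon\}\le\varepsilon\tag{2}$$
*for all $t\ge(N\beta)^C(1+\log B)$.*

The guarantee (2) concerns the original, unpenalized loss, and it covers all widths in Lederer's theorem. It also covers the entire landscape: since $B$ enters logarithmically, one may start at any parameter after an exponentially small random perturbation.

The penalty can be negligible as a function. Take $l\ge10$, $\beta=w^3$, and the uniform initialization. Passing from $\alpha=0$ to $\alpha=2$ changes the objective by $O(w^{-1}\log w)$, uniformly on $\mathcal M$. Yet, whenever $L_*<\mathcal R(0)$, it reduces the optimization time from at least $e^{\sqrt w}$ to a polynomial in $w$.

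For a fixed accuracy, the sample size can be removed from both the width and the exponent.

**Theorem 4 (Moderate widths).** *Let $\alpha>1$ and $\varepsilon\in(0,1/2]$. Assume that $\|x_i\|_\infty\le1$ and that $\ell$ is $1$-Lipschitz in its first argument. There are $C_1,C_2$, depending only on $\varepsilon$, $l$, $\alpha$, and the Lipschitz constant of $\sigma$, with the following property. If $w\ge C_1$, $\beta=C_1\log N$, and $\delta$ is as in (1), then (2) holds for every $B$-bounded $\nu$ and all $t\ge N^{C_2}(1+\log B)$.*

Zhang et al. (2017) obtain polynomial time at fixed accuracy for $\ell_1$-bounded networks by a randomized search. Theorem 4 shows that a single run of a local dynamics suffices. The penalty itself is classical (Candès et al., 2008; Armagan et al., 2013), and Dalalyan and Tsybakov (2012) combine a similar one with Langevin dynamics in sparse regression.

## 3 Underlying Concepts

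The lower bounds rest on bottlenecks, and the upper bounds rest on clearing paths.

### 3.1 Bottlenecks

**Definition 2 (Bottlenecks).** *A function $\chi$ on $\mathcal M$ is a* $q$-bottleneck *for a measure $\nu$ if $\nu$ is supported in $\{\chi\le1\}$ and there is an $M$ with $\nu\le M\mu$ and $M\mu\{1<\chi\le2\}\le q$.*

**Proposition 1 (Bottlenecks delay the dynamics).** *If $\chi$ is a $q$-bottleneck for $\nu$ and is $\Lambda$-Lipschitz in the Euclidean norm, then*
$$\mathbb P_\nu\Bigl\{\sup_{t\le T}\chi(\Theta_t)>2\Bigr\}\le9\Lambda^2Tq.$$

This principle is standard, and it is not specific to diffusions. A Markov chain that preserves $\mu$ and changes $\chi$ by at most one per step must visit $\{1<\chi\le2\}$ before it escapes. Hence, it escapes within $T$ steps with probability at most $Tq$. The new ingredient is the bottleneck itself.

**Proposition 2 (Dormant neurons).** *Under the assumptions of Theorem 1, the following holds for every sufficiently small $\rho>0$. Let $\chi=\max_{v>k}\|z^l_v\|_\infty/\rho$. There are $\gamma,c,w_0>0$ such that for all $w\ge w_0$, $\beta\ge\gamma w$, and $\delta>0$,*
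$$\mu\{1<\chi\le2\}\le e^{-cw}\mu\{\chi\le1\}.$$

The mechanism is a feedback loop. A binding constraint pushes the output weight of a nearly silent neuron to zero. The neuron's incoming weights then barely feel the loss, so noise spreads them over $w$ inputs with random signs. The signs cancel, and the neuron stays silent. This requires $l\ge2$, because a first-layer neuron has only $d$ inputs.

### 3.2 Clearing Paths

We number the weights $1,\dots,N$ row by row.

**Definition 3 (Clearing paths).** *Let $s\ge1$ be an integer and $b\ge0$. An* $(s,b)$-clearing path *from $\Theta$ to $\Gamma$ consists of a polygonal path in $\mathcal M$ with vertices $\Theta=Y_0,\dots,Y_J=\Gamma$, where $J\le N+s$, and of sets $\emptyset=P_0\subset\dots\subset P_J=\{1,\dots,N\}$ such that*

1. *$L\le L(\Theta)+b$ along the path;*
2. *$P_{j+1}\setminus P_j$ has at most one element, and each $P_j$ is a union of at most $s$ intervals;*
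3. *$Y_j$ agrees with $\Theta$ outside $P_j$ and has at most $s$ nonzero entries in $P_j$.*

A clearing path erases the weights one at a time and keeps only $s$ numbers as working memory.

**Proposition 3 (Existence of clearing paths).** *Let $w\ge2n^l$ and $s=6(l+1)n^{l+1}$. There is a global minimum $\Gamma$ such that every $\Theta\in\mathcal M$ has an $(s,0)$-clearing path to $\Gamma$ that depends measurably on $\Theta$.*

This is a sequential version of Lederer's reduction to block parameters. Its small memory is what permits a quantitative conclusion.

**Proposition 4 (Clearing paths yield fast mixing).** *Let $\alpha>1$ and $\beta\ge1$, and choose $\delta$ as in (1).*

1. *If every $\Theta\in\mathcal M$ has a measurably chosen $(s,b)$-clearing path to the same $\Gamma$, then $\tau\le Ce^{\beta b}(N\beta)^{C_\alpha s}$.*
2. *If $\Gamma\in\mathcal M$ has at most $s$ nonzero weights, then $\mu\{L>L(\Gamma)+t\}\le C(N\beta)^{C_\alpha s}e^{-\beta t}$ for all $t\ge0$.*

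*Here, $C$ depends only on the Lipschitz constant of $L$ in $\|\cdot\|_{\rm row}$.*

The proof follows the method of canonical paths (Holley et al., 1989; Jerrum and Sinclair, 1989), which Yang et al. (2016) apply to sparse linear regression.

## 4 Auxiliary Results

### 4.1 Lipschitz Property of Neural Networks

**Lemma 1 (Lipschitz property).** *On $\mathcal M$, the entries of all $z_v^j$ and of $f_\Theta$ are bounded by $C$ and are $C$-Lipschitz in $\|\cdot\|_{\rm row}$. Moreover, $|L(\Theta)-L(\Gamma)|\le C\|f_\Theta-f_\Gamma\|_\infty$. Under the assumptions of Theorem 4, $C$ depends only on $l$ and the Lipschitz constant of $\sigma$.*

Since $\|\cdot\|_{\rm row}\le\sqrt N\|\cdot\|_2$, the Euclidean Lipschitz constants are at most $C\sqrt N$.

### 4.2 Random Rows

The rows of $\Theta$ are independent under $\pi$. The next lemma describes each of them.

**Lemma 2 (Random rows).** *Let $\alpha\in[0,1)$ and $\delta>0$. Let $\theta$ have density proportional to $\prod_j(\delta+|\theta_j|)^{-\alpha}$ on the unit $\ell_1$-ball of $\mathbb R^p$, and set $\kappa=(1-\alpha)p$. Then,*

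1. *$\mathbb Ee^{\langle h,\theta\rangle}\le\prod_j(1-h_j^2/\kappa^2)^{-1}$ whenever $\|h\|_\infty<\kappa$;*
2. *$\mathbb P\{|\langle h,\theta\rangle|>t\|h\|_\infty\}\le2e^{-(1-\alpha)^2pt^2/8}$ for all $h$ and $t>0$;*
3. *$\mathbb P\{\|\theta-\theta^*\|_1\le t\}\ge(t/C_\alpha)^p$ whenever $\|\theta^*\|_1\le1$ and $t\in(0,1]$.*

The lemma explains the threshold: the penalty lowers the effective dimension of a row from $w$ to $(1-\alpha)w$.

### 4.3 Maurey-Type Result

The last tool is a known consequence of Maurey's sampling argument; compare Barron and Klusowski (2018).

**Lemma 3 (Sparse approximation).** *Let $\Theta\in\mathcal M$, and let $m\ge1$ be an integer with $w\ge m^l$. There is a $\Gamma\in\mathcal M$ with at most $(l+1)m^{l+1}$ nonzero weights and $\|f_\Theta-f_\Gamma\|_2\le C\sqrt{n/m}$. The constant depends only on $l$, $\max_i\|x_i\|_\infty$, and the Lipschitz constant of $\sigma$.*

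## 5 Discussion

In constrained deep networks, width has two opposing effects. It creates a nonincreasing path out of every suboptimal region, and it makes some of these paths exponentially hard to find. The absence of confined points therefore does not by itself explain tractability. It does yield tractability in combination with a logarithmic penalty above the critical weight. This gives sparsity a computational role next to its statistical one.

Our results have limitations. The lower bounds assume a constant temperature, and at temperatures below the range of Theorem 2, they use an unfavorable initial law. They do not exclude the success of noiseless descent from a random start, and they do not cover minibatch noise. The upper bounds are stated in continuous time, and their polynomial degrees are far too large for practice. Finally, we leave the critical case $\alpha=1$ open.

## Appendix A. Proofs

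### A.1 Proofs of Theorems 1–4 and Corollary 1

**Proof of Theorem 1.** Let $\chi$ be as in Proposition 2. On $\{\chi\le2\}$, the output is within $C\rho$ of $\mathcal F_k$. Fix $\rho$ so small that the proposition applies and that $L\ge L_k-\varepsilon$ on this set.

Suppose that $\beta\ge\gamma w$. Then, $\chi$ is an $e^{-cw}$-bottleneck for $\nu=\mu(\,\cdot\mid\chi\le1)$. By Proposition 1 and Lemma 1, the dynamics leaves $\{\chi\le2\}$ before time $T$ with probability at most $CN\rho^{-2}Te^{-cw}$. For $T=e^{cw/3}$ and large $w$, this is at most $1/T$.

Suppose that $\beta<\gamma w$. Apply Theorem 2 with a constant $\rho$ so small that $\gamma\le c/\rho^{l-1}$ and $C\rho^{l-1}\le\varepsilon$. The claim follows because $\mathcal R(0)\ge L_k$. ∎

**Proof of Corollary 1.** The functions $\theta\mapsto\max\{0,\langle\theta,x_i\rangle\}$ have kinks on distinct hyperplanes and are therefore linearly independent. Hence, the symmetric convex set $\mathcal K_2$ spans $\mathbb R^n$ and contains a neighborhood of zero. Since $\sigma(te_i)=rte_i$ for $t>0$, the same holds for all $\mathcal K_j$ with $j\ge2$. Fix $t>0$ with $\pm te_i\in\mathcal K_l$ for all $i$.

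Let $f=\sum_{v\le k}a_v\sigma(z_v)$ minimize $\mathcal R$ over $\mathcal F_k$. We have $f\ne0$, because $y_1\sigma(te_1)$ has a smaller loss than zero. Choose $v$ and $i$ with $a_v\ne0$ and $z_{vi}>0$. For small $s>0$, multiply $z_1,\dots,z_k$ by $1-s$ and add $\pm ste_i$ to the $v$th vector. All vectors remain in $\mathcal K_l$, and the output becomes $(1-s)f\pm stra_ve_i$. Optimality of $f$ gives
$$\langle\nabla\mathcal R(f),f\rangle\le-tr\,|a_v\,\partial_i\mathcal R(f)|<0.$$
Thus, the constraint binds.

Every element of $\mathcal F_1$ is entrywise nonnegative or entrywise nonpositive. It therefore incurs a loss of at least $\log2$ on each sample of one class, so $L_1\ge\vartheta\log2$. Finally, $\mathcal F_{n+1}=\mathcal K_{l+1}$ is $r^l$ times a fixed neighborhood of zero, so $L_{n+1}\to0$. ∎

**Proof of Theorem 2.** Write the lower bound on $\rho$ as $\rho\ge C_0w^{-1/4}$ with $C_0\ge1$, and define
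$$S=w\rho^2\ge\sqrt w,\qquad \Delta=\beta\,|L-\mathcal R(0)|,\qquad \chi=\max_{2\le j\le l}\max_v\frac{\|z_v^j\|_\infty}{\rho^{\,j-1}}.$$
On $\{\chi\le2\}$, we have $|L-\mathcal R(0)|\le C\rho^{l-1}$. It is therefore enough to bound the probability of leaving this set.

*Step 1: A random network is nearly silent.* Suppose that the layers before layer $j$ satisfy the bounds that define $\{\chi\le2\}$. The inputs to layer $j$ are then bounded by $C\rho^{j-2}$. Conditionally on these layers, Lemma 2.2 gives
$$\pi\{|z^j_{vi}|>t\rho^{j-2}\}\le2e^{-cwt^2}\qquad\text{for all }t>0.\tag{3}$$
Take $t=\rho$ and consider the first layer at which $\chi\le1$ fails. For some $c_1>0$ and all large $w$, this yields
$$\pi\{\chi>1\}\le2nlw\,e^{-cS}\le e^{-8c_1S}.$$

*Step 2: The loss barely tilts $\pi$.* By Lemma 1, $e^{2\Delta}\le\sum_{i,\pm}\exp\bigl(\pm C\beta\sum_va_v\sigma(z^l_{vi})\bigr)$. On $\{\chi\le2\}$, we have $C\beta|\sigma(z^l_{vi})|\le(1-\alpha)w/2$, provided that the constant in the bound on $\beta$ is small enough. Lemma 2.1 then bounds the expectation of each summand over $a$ by
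$$\prod_v\bigl(1+C(\beta/w)^2(z^l_{vi})^2\bigr).$$
Given the earlier layers, the factors are independent, and (3) implies $\mathbb E(z^l_{vi})^2\le C\rho^{2l-4}/w$. Hence,
$$\int_{\{\chi\le2\}}e^{2\Delta}\,d\pi\le2n\exp\bigl(C(\beta/w)^2\rho^{2l-4}\bigr)\le2n\,e^{C/\rho^2}\le e^{c_1S}.$$
The last inequality holds for large $C_0$ and $w$, because $\rho^{-2}\le S/C_0^4$.

*Step 3: The bottleneck.* Let $\nu$ be the restriction of $\pi$ to $\{\chi\le1,\ \Delta\le c_1S\}$. By Steps 1 and 2 and Markov's inequality, the omitted mass is at most $2e^{-c_1S}$. Write $e^{-\beta(L-\mathcal R(0))}\pi=Z\mu$. Then, $\nu\le e^{c_1S}Z\mu$, and the Cauchy–Schwarz inequality gives
$$Z\mu\{1<\chi\le2\}\le e^{-4c_1S}e^{c_1S/2}.$$
Thus, $\chi$ is an $e^{-2c_1S}$-bottleneck for $\nu$. Its Lipschitz constant is polynomial in $w$. By Proposition 1, the dynamics started from $\pi$ leaves $\{\chi\le2\}$ before time $T$ with probability at most $2e^{-c_1S}+w^CTe^{-2c_1S}$. For $T=e^{c_1S/2}$ and large $w$, this is at most $1/T$. ∎

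**Proof of Theorem 3.** Propositions 3 and 4.1 give the bound on $\tau$. The minimum $\Gamma$ of Proposition 3 has at most $s$ nonzero weights, so Proposition 4.2 gives $\mu\{L>L_*+\varepsilon\}\le\varepsilon/2$ for the stated $\beta$.

A $B$-bounded law satisfies $\nu\le Be^{\operatorname{osc}U}\mu$, where
$$\operatorname{osc}U=\max U-\min U\le C\beta+\alpha N\log(1+1/\delta).$$
The Poincaré inequality implies that the $L^2(\mu)$-distance of the relative density from one contracts by the factor $e^{-t/\tau}$ (Bakry et al., 2014, Section 4.2). Therefore,
$$\mathbb P_\nu\{L(\Theta_t)>L_*+\varepsilon\}\le\mu\{L>L_*+\varepsilon\}+\sqrt{Be^{\operatorname{osc}U}}\;e^{-t/\tau}.\tag{4}$$
The last term is at most $\varepsilon/2$ for the stated $t$. ∎

**Proof of Theorem 4.** Setting the weights to zero one after another is a $(1,b)$-clearing path to $0$ with $b=\operatorname{osc}L$. By Lemma 1 and Proposition 4.1, $\tau\le Ce^{C\beta}(N\beta)^{C_\alpha}$, with constants that do not depend on the data.

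We also have $|\mathcal R(f)-\mathcal R(f')|\le\|f-f'\|_2/\sqrt n$. For $m$ of order $\varepsilon^{-2}$ and $w\ge m^l$, Lemma 3 thus provides a $\Gamma$ with $L(\Gamma)\le L_*+\varepsilon/2$ and at most $s=(l+1)m^{l+1}$ nonzero weights. Proposition 4.2 yields
$$\mu\{L>L_*+\varepsilon\}\le C(N\beta)^{C_\alpha s}e^{-\beta\varepsilon/2}.$$
For $\beta=C_1\log N$ with $C_1$ large, the right-hand side is at most $\varepsilon/2$, and $\tau$ is polynomial in $N$. Inequality (4) concludes the proof. ∎

*Sharpness of Theorem 1.* Let $\beta=\gamma w$ with $\gamma$ large. Step 2 of Appendix A.3, with $k=n+1$ and $\eta=\varepsilon$, does not use the binding assumption and gives $\mu\{L>L_*+\varepsilon\}\le e^{-w}$. The uniform law on a convex body has a Poincaré constant of at most its squared diameter (Payne and Weinberger, 1960). For $\alpha=0$, comparing densities thus gives $\tau\le4Ne^{C\beta}$. By (4), time $e^{O(w)}(1+\log B)$ suffices to reach the level $L_*+\varepsilon$.

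### A.2 Proof of Proposition 1

Let $F=\min\{\max\{\chi,1\},2\}$, so that $\mathcal E(F)\le\Lambda^2\mu\{1<\chi\le2\}$. For the stationary process, the Lyons–Zheng decomposition (Fukushima et al., 2011, Section 5.7) states that
$$F(\Theta_t)-F(\Theta_0)=\tfrac12\bigl(H_t+\hat H_{T-t}-\hat H_T\bigr)\qquad\text{for }t\le T.$$
Here, $H$ and $\hat H$ are martingales for the forward and the time-reversed process, respectively. They start at zero and satisfy $\mathbb EH_T^2=\mathbb E\hat H_T^2=2T\mathcal E(F)$.

If $F$ moves from $1$ to $2$, then $|H|$ or $|\hat H|$ reaches $2/3$. By Doob's inequality, this has stationary probability at most $9T\mathcal E(F)$. The bound $\nu\le M\mu$ completes the proof. ∎

### A.3 Proof of Proposition 2

Write $z_v=z_v^l$ and $\mathcal A=\{\chi\le2\}$. Since $l\ge2$, the incoming row of a last-layer neuron $v$ has length $w$. Conditionally on all other weights, Lemmas 1 and 2.2 give
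$$\pi\{\|z_v\|_\infty>\rho\}\le2ne^{-c_0\rho^2w}\tag{5}$$
for a constant $c_0>0$.

*Step 1: A uniform descent direction.* The sets $\{f:\mathcal R((1+t)f)<\mathcal R(f)\}$ are open, and by convexity, they increase as $t\downarrow0$. They cover the compact set $\mathcal S$ of minimizers of $\mathcal R$ over $\mathcal F_k$. Hence, one of them, with $t=t_0\in(0,1]$, contains $\mathcal S$.

The compact sets
$$\bigl\{(f,\phi):\operatorname{dist}_\infty(f,\mathcal F_k)\le\eta,\ \mathcal R(f)\le L_k+\eta,\ \|\phi\|_\infty\le\eta\bigr\}$$
shrink to $\mathcal S\times\{0\}$ as $\eta\downarrow0$. By continuity, there are $\eta,\lambda>0$ such that all pairs in this set satisfy
$$\mathcal R\bigl(f+t(f-\phi)\bigr)\le\mathcal R(f)-\lambda t\tag{6}$$
for $t=t_0$. Convexity extends (6) to all $t\in[0,t_0]$.

Let $\rho$ be so small that $|\sigma|\le\eta$ on $[-2\rho,2\rho]$, and set $\mathcal G=\mathcal A\cap\{L\le L_k+\eta\}$. Then, (6) applies on $\mathcal G$ with $f=f_\Theta$ and $\phi=\pm\sigma(z_v)$ for every $v>k$.

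*Step 2: Most of $\mathcal A$ lies in $\mathcal G$.* Realize an element of $\mathcal S$ by a subnetwork that uses the last-layer neurons $1,\dots,k$ and a number of rows that does not depend on $w$. Its output does not depend on the remaining rows. By Lemma 1, we have $L\le L_k+\eta/2$ whenever the rows of the subnetwork are within a small constant $\ell_1$-distance of their prescribed values.

By Lemma 2.3, this event has $\pi$-probability at least $e^{-Cw}$. Conditionally on it, (5) shows that $\mathcal A$ has probability at least $1/2$ for large $w$. Therefore,
$$\frac{\mu\{L>L_k+\eta\}}{\mu(\mathcal A)}\le2e^{Cw-\beta\eta/2}\le e^{-w}$$
for $\beta\ge\gamma w$ and a sufficiently large $\gamma\ge1$.

*Step 3: Dormant neurons have small output weights.* Let $t=\zeta w/\beta$ with a constant $\zeta\in(0,t_0]$ chosen below, and fix $v>k$. On the set $E=\mathcal G\cap\{a_v\ge t\}$, apply the map
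$$a\mapsto a'=(1+t)a-te_v,$$
and leave all other weights unchanged. Since $a'_v\ge0$, we have $\|a'\|_1=(1+t)\|a\|_1-t\le1$. Since $\chi$ does not depend on $a$, the image lies in $\mathcal A$.

The map is injective and has Jacobian $(1+t)^w$. It lowers $L$ by at least $\lambda t$, by (6). It raises $\operatorname{pen}$ by at most $w\log(1+t)$, because $|a'_u|\le(1+t)|a_u|$ for all $u$. A change of variables gives
$$\mu(\mathcal A)\ge e^{\beta\lambda t}(1+t)^{(1-\alpha)w}\mu(E)\ge e^{\zeta\lambda w}\mu(E).$$
The case $a_v\le-t$ is symmetric. Hence, $\mu(\mathcal G\cap\{|a_v|\ge t\})\le2e^{-\zeta\lambda w}\mu(\mathcal A)$.

*Step 4: Neurons with small output weights stay dormant.* Condition on all weights except the incoming row of $v$, and suppose that $|a_v|<t$. As this row varies, $\beta L$ oscillates by at most $C\beta t=C\zeta w$. By (5), the conditional odds of $\|z_v\|_\infty>\rho$ against $\|z_v\|_\infty\le\rho$ under $\mu$ are at most $4ne^{(C\zeta-c_0\rho^2)w}$ for large $w$. Choose $\zeta$ with $C\zeta\le c_0\rho^2/2$.

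The vectors $z_u$ with $u\ne v$ do not depend on this row. Integrating over the other weights thus yields
$$\mu\bigl(\mathcal A\cap\{|a_v|<t,\ \|z_v\|_\infty>\rho\}\bigr)\le4ne^{-c_0\rho^2w/2}\mu(\mathcal A).$$

Steps 2–4 and a union bound over $v$ give
$$\mu\{1<\chi\le2\}\le\bigl(e^{-w}+2we^{-\zeta\lambda w}+4nwe^{-c_0\rho^2w/2}\bigr)\mu(\mathcal A).$$
For large $w$, this implies $\mu(\mathcal A)\le2\mu\{\chi\le1\}$, and the claim follows. ∎

### A.4 Proof of Proposition 3

*Step 1: Clearing one row.* Consider a row $\theta$ whose inputs on the data are $h_1,h_2,\ldots\in\mathbb R^n$. Add its weights to $P$ in increasing order, one per segment. Whenever the cleared part of the row has $n+1$ nonzero weights, choose a nonzero vector $u$ supported on them with
$$\sum_ju_jh_j=0\qquad\text{and}\qquad\sum_j\operatorname{sign}(\theta_j)u_j\le0.$$
Some $|\theta_j|$ decreases in the direction $u$. Move in this direction until the first of these weights vanishes. This changes no preactivation and does not increase $\|\theta\|_1$. In all other steps, the segment is constant. At every vertex, the cleared part of the row has at most $n$ nonzero weights. A fixed rule for $u$, such as Gaussian elimination, makes the construction measurable.

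*Step 2: Clearing the network.* Call the output neuron *active* and apply Step 1 to its row. Then proceed toward the input. Call a neuron active if it has a nonzero weight in the cleared row of an active neuron, and apply Step 1 to its incoming row. Each layer has at most $n^l$ active neurons, and there are at most $A=(l+1)n^l$ active rows in total.

The remaining rows do not affect the output. Add their weights to $P$ in increasing order and set them to zero, one per segment. Every set $P_j$ is a union of at most $A+1$ intervals. After $N$ segments, all weights are cleared, at most $nA$ are nonzero, and the loss has not changed.

We define $\Gamma$ as the result of this procedure for one fixed global minimum.

*Step 3: Descending.* Since $w\ge2n^l$, there is room for a copy of the hidden layers of $\Gamma$ on inactive neurons. In three segments, write this copy, move the output row linearly to that of the copy, and erase the old active neurons. Only the second segment changes the output, which moves linearly from $f_\Theta$ to $f_\Gamma$. By convexity, $L\le L(\Theta)$ throughout.

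*Step 4: Relocating.* A neuron can be moved to an unused position in three segments: copy its incoming row, transfer its outgoing weights linearly, and erase the old row. The output and the constraint are preserved. Each neuron of the copy reaches its position in $\Gamma$ with at most two moves, one of which vacates that position if necessary.

Steps 3 and 4 use at most $6A$ segments, and their vertices have at most $2nA$ nonzero weights. Hence, $s=6nA$ meets all requirements. ∎

### A.5 Proof of Proposition 4

The idea is to refill the cleared weights with fresh noise. Let $\omega$ be the probability density
$$\omega(u)=\frac{\alpha-1}{2\delta}\bigl(1+|u|/\delta\bigr)^{-\alpha}$$
on $\mathbb R$. Then, $\mu=Z^{-1}e^{-\beta L}\mathbf 1_{\mathcal M}\,\omega^{\otimes N}$ with a normalizing constant $Z$.

Set $\eta=1/(N\beta)$. By (1), $\omega\{|u|>\eta/N\}\le1/N$. Let $\xi\in\mathbb R^N$ have independent entries with law $\omega$ conditioned on $[-\eta/N,\eta/N]$, so that $\|\xi\|_{\rm row}\le\eta$. Set $K=2(2/\delta)^\alpha\le(N\beta)^{C_\alpha}$. We use three elementary facts:

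- (a) Each $\xi_e$ has density at most $(1-1/N)^{-1}\omega$.
- (b) For fixed $y\in\mathbb R$ and $t\in(0,1]$, the density of $y+t\xi_e$ is at most $2\omega(0)/t$ and, hence, at most $(K/t)\,\omega$ on $[-1,1]$.
- (c) If $u$ has density $\omega$ and $t\in[0,1]$, then $(1-t\eta)u$ has density at most $(1-1/N)^{-1}\omega$, because $\omega$ decreases in $|u|$.

Note also that $(1-1/N)^{-N}\le4$.

*Part 1.* Draw $\Theta\sim\mu$ independently of $\xi$. Pad its clearing path with constant segments so that $J=N+s$, and define
$$X_j=(1-\eta)Y_j+\mathbf 1_{P_j}\xi,$$
where the product is entrywise. Fix $j<J$ and $t\in(0,1]$, and let $X=(1-t)X_j+tX_{j+1}$. Then, $X\in\mathcal M$, and $X$ is within $2\eta$ of the clearing path in $\|\cdot\|_{\rm row}$. Hence,
$$\beta L(X)\le\beta L(\Theta)+\beta b+C.$$
For $\varphi\ge0$, define $\Phi=Z^{-1}\varphi\,e^{-\beta L}\mathbf 1_{\mathcal M}$. The last display gives
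$$\mathbb E\varphi(X)\le Ce^{\beta b}\sum_P\int_{\{\Theta\in\mathcal M\,:\,P_{j+1}=P\}}\mathbb E_\xi\Phi(X)\;\omega^{\otimes N}(d\Theta).$$
The sum runs over the at most $(N+1)^{2s}$ sets that are unions of at most $s$ intervals.

Fix $\Theta$ with $P_{j+1}=P$. Outside $P$, we have $X_e=(1-\eta)\Theta_e$. Inside $P$, the entries of $X$ are independent. At most $2s$ of them have the form $y+\xi_e$ with $y\ne0$, at most one has the form $y+t\xi_e$, and all others equal $\xi_e$. By (a) and (b),
$$\mathbb E_\xi\Phi(X)\le\frac{4K^{2s+1}}t\int\Phi\bigl((1-\eta)\Theta_{P^c},u_P\bigr)\,\omega^{\otimes P}(du_P).$$
Now extend the integration over $\Theta$ to $\mathbb R^N$ and apply (c). Since $\int\Phi\,d\omega^{\otimes N}=\int\varphi\,d\mu$, we obtain
$$\mathbb E\varphi(X)\le\frac Dt\int\varphi\,d\mu,\qquad D=Ce^{\beta b}(N+1)^{2s}K^{2s+1}.\tag{7}$$
The same argument with $P=\emptyset$ proves (7) on the segment from $\Theta$ to $X_0=(1-\eta)\Theta$.

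Let $F$ be smooth. Each of the $J+1$ segments has Euclidean length at most $2\sqrt N$. Minkowski's inequality and (7) with $\varphi=\|\nabla F\|_2^2$ yield
$$\bigl(\mathbb E\,|F(\Theta)-F(X_J)|^2\bigr)^{1/2}\le(J+1)\,2\sqrt N\int_0^1\sqrt{D\,\mathcal E(F)/t}\;dt=4(J+1)\sqrt{ND\,\mathcal E(F)}.$$
The endpoint $X_J=(1-\eta)\Gamma+\xi$ is independent of $\Theta$, so the left-hand side is at least $(\operatorname{Var}_\mu F)^{1/2}$. Thus, $\tau\le16(N+s+1)^2ND$, which has the claimed form.

*Part 2.* The vector $(1-\eta)\Gamma+\xi$ lies in $\mathcal M\cap\{\beta L\le\beta L(\Gamma)+C\}$. By (a) and (b), its density is at most $4K^s\omega^{\otimes N}$. Hence, this set has $\omega^{\otimes N}$-measure at least $1/(4K^s)$, and
$$Z\ge e^{-\beta L(\Gamma)-C}/(4K^s).$$
The claim follows from $\mu\{L>L(\Gamma)+t\}\le e^{-\beta(L(\Gamma)+t)}/Z$. ∎

### A.6 Proofs of Lemmas 1–3

**Proof of Lemma 1.** For $\|\theta\|_1,\|\theta'\|_1\le1$, we have $|\langle\theta,h\rangle|\le\|h\|_\infty$ and
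$$|\langle\theta,h\rangle-\langle\theta',h'\rangle|\le\|\theta-\theta'\|_1\|h\|_\infty+\|h-h'\|_\infty.$$
Induction over the layers gives the first claim. The second holds because the convex function $\mathcal R$ is Lipschitz on bounded sets. Under the assumptions of Theorem 4, its Lipschitz constant in $\|\cdot\|_\infty$ is at most one. ∎

**Proof of Lemma 2.** *Part 1.* The signs of $\theta$ are uniform and independent of $u=(|\theta_j|)_j$. The vector $u$ has a smooth density $\psi\propto\prod_j(\delta+u_j)^{-\alpha}$ on the simplex $\{u\ge0,\ \sum_ju_j\le1\}$.

Fix $j$. The vector field $V(u)=u_j(e_j-u)$ is tangent to all facets of the simplex. For a monomial $u^m=\prod_iu_i^{m_i}$, we have
$$\operatorname{div}V=1-(p+1)u_j,\qquad\langle V,\nabla u^m\rangle\le m_ju^m,\qquad\langle V,\nabla\log\psi\rangle\le\alpha pu_j.$$
The divergence theorem gives
$$0=\int\operatorname{div}(u^m\psi V)\le\mathbb E\bigl[u^m(1+m_j-\kappa u_j)\bigr].$$
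By induction on the degree, $\mathbb Eu^m\le\prod_im_i!\,\kappa^{-m_i}$. Expanding $\mathbb Ee^{\langle h,\theta\rangle}=\mathbb E\prod_j\cosh(h_ju_j)$ into a power series proves the claim.

*Part 2.* We may assume that $\|h\|_\infty=1$ and $t\le1$. Let $\lambda=t\kappa^2/(4p)\le\kappa/4$. By Part 1 and Markov's inequality, each tail is at most
$$\exp\bigl(-\lambda t+2p\lambda^2/\kappa^2\bigr)=e^{-(1-\alpha)^2pt^2/8}.$$

*Part 3.* Write the density as $Z^{-1}\prod_j\bigl((\delta+|\theta_j|)/(\delta+1/p)\bigr)^{-\alpha}$. By the inequality of arithmetic and geometric means, the product is at least one on the ball.

We have $\delta+u\ge(\delta+1/p)\min\{1,pu\}$ for $u\ge0$, and $e^{p(1-\|\theta\|_1)}\ge1$ on the ball. Therefore,
$$Z\le\Bigl(\frac{2e}p\int_0^\infty\min\{1,x\}^{-\alpha}e^{-x}\,dx\Bigr)^p=(C_\alpha/p)^p,$$
and the density is at least $(p/C_\alpha)^p$. The $\ell_1$-ball with radius $t/2$ and center $(1-t/2)\theta^*$ lies in the unit ball and within distance $t$ of $\theta^*$. Its volume is $t^p/p!\ge(t/p)^p$. ∎

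**Proof of Lemma 3.** We show by induction over the layers that every preactivation $z$ is approximated to within $C\sqrt{n/m}$ in $\|\cdot\|_2$ by a tree in which each neuron has at most $m$ inputs.

Write $z=\sum_u\theta_uh_u$ with $\|\theta\|_1\le1$ and $\|h_u\|_2\le C\sqrt n$. Draw $m$ independent vectors, each equal to $\operatorname{sign}(\theta_u)h_u$ with probability $|\theta_u|$ and to zero with the remaining probability. Their average has mean $z$ and mean squared error at most $Cn/m$, so some realization achieves this error.

In the first layer, this completes the argument. In later layers, replace each sampled $h_u=\sigma(z_u)$ by the output of the tree for $z_u$. This adds an error of at most $C\sqrt{n/m}$. All rows have $\ell_1$-norm at most one. The tree for the output has at most $m^l$ neurons per layer and at most $(l+1)m^{l+1}$ nonzero weights. ∎
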